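# Rounding Away the Small Eigenvalues:

Claude

*Autonomous unpublished manuscript*

# An Elementary Proof of the Indirect Rank-Minimization Theorem

## Abstract

Goodrich (2009) asserts that maximizing the generalized entropy dispersion of certain eigenvalues solves the minimum-rank problem of factor analysis, provided a tuning constant is small enough. The original argument relies on continuity, which does not suffice. This paper gives a short, complete proof that covers both versions of the criterion, every sufficiently small tuning constant, and every maximizer. Its main step is a rounding lemma, proved by polynomial division and one-variable calculus. No theorem of real algebraic geometry is used.

## 1 Introduction

A researcher who wants to know how many inputs lie behind a correlation matrix can ask how far its rank falls when error variances are subtracted from the diagonal. Can that question be answered exactly by optimizing a continuous function? The main theorem of Goodrich (2009), numbered 8 in its text and 7 in its appendix, says that it can. The recipe amounts to expressing the eigenvalues as shares of their total and minimizing the sum of the $c$th powers of the shares, for a small $c>0$.

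This sum tends to the rank as $c\to0$, but not uniformly. For any fixed $c$, an extra eigenvalue costs almost nothing if it is small enough, and admitting it might improve the other terms. We show that this trade does not pay. A sequence of proposals whose extra eigenvalues tend to zero can be *rounded* so that they vanish exactly, and the rounding costs less than it saves.

The next section discusses earlier work. Section 3 fixes the model, and Section 4 states two lemmas and the theorem. The Technical Appendix proves all three.

## 2 Why Is Another Proof Needed?

Goodrich (2009) compares two infinite values of the criterion at $c=0$, and then passes to small positive $c$ by continuity of the optimizer. But an optimizer can approach a minimum-rank solution without ever being one. Consider the shares

$$\left(\tfrac23+s,\;\; \tfrac13-s-e^{-1/s},\;\; e^{-1/s}\right),\qquad 0\le s\le \tfrac1{10},$$

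with $e^{-1/0}=0$. Only $s=0$ has rank two, and the optimizers tend to it as $c\to0$. Yet the sum of $c$th powers has right derivative $c\left[(2/3)^{c-1}-(1/3)^{c-1}\right]<0$ there, so $s=0$ is not optimal for any $c\in(0,1)$. This example refutes the argument and not the theorem. It shows that a proof must use more of the model than continuity.

We know of no complete proof in the literature. Fung and Mangasarian (2011) prove the analogous statement for sparse vectors in a polytope, but our feasible set is curved. Oymak et al. (2011) and Yue and So (2012) recover low-rank matrices under null-space or restricted isometry conditions. Bi and Pan (2016) and Qian, Pan and Liu (2021) obtain exact penalties for rank constraints under a calmness condition. The theorem at hand makes no such assumption.

The closest general method derives an exact penalty from the inequality of Łojasiewicz (1959); see Luo, Pang and Ralph (1996, chapter 2). Here that inequality would bound the distance to the minimum-rank solutions by a power of the first extra eigenvalue, and the theorem would follow quickly. The difficulty then lies in the cited inequality, whose usual proof requires the Tarski–Seidenberg theorem and the growth theory of semialgebraic functions (Bochnak, Coste and Roy 1998, chapter 2). Our closing comparison of cost and saving is the familiar exact-penalty comparison. The simplification is that all of the supporting theory is replaced by Lemma 2, which is proved from scratch in four short paragraphs.

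The idea behind that lemma is borrowed. Choosing an approximate relation of least degree and moving to an exact root is the classical way to lift a residue field of characteristic zero in a henselian ring (see van den Dries 2014). Becker et al. (1979) use related ideas to pass from approximate to exact solutions, and measuring size by powers of one infinitesimal is standard in asymptotic analysis (Lightstone and Robinson 1975). We carry out the argument with ordinary real sequences and use no result from these works.

## 3 Population Model

Let $\mathbf R$ be a positive definite $n\times n$ correlation matrix that is not diagonal. A proposal for the standardized error variances is a vector $\boldsymbol\theta\in\mathbb R^n$. Write

$$\boldsymbol\Theta=\operatorname{diag}(\boldsymbol\theta),\qquad \mathbf A(\boldsymbol\theta)=\mathbf R-\boldsymbol\Theta .$$

The admissible set $\mathcal T$ consists of the $\boldsymbol\theta\ge\mathbf 0$ for which $\mathbf A(\boldsymbol\theta)$ is positive semi-definite (PSD). It is a closed convex subset of $[0,1]^n$ containing $\mathbf 0$.

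Let $r$ be the least rank of $\mathbf A(\boldsymbol\theta)$ on $\mathcal T$. An admissible proposal that attains it is a *minimum-rank solution*. Returning to unstandardized variables changes neither rank nor admissibility. We do not assume that the minimum-rank solution is unique or that eigenvalues are simple.

## 4 Indirect Rank-Minimization

### 4.1 The Two Scale-Invariant Spectra

Goodrich (2009) considers two vectors of eigenvalues.

* The vector $\boldsymbol\pi(\boldsymbol\theta)$ is the spectrum of $\boldsymbol\Pi=(\mathbf I-\boldsymbol\Theta)^{-1/2}\mathbf A(\mathbf I-\boldsymbol\Theta)^{-1/2}$.
* The vector $\boldsymbol\delta(\boldsymbol\theta)$ has entries $1-1/\phi_j$, where the $\phi_j$ are the eigenvalues of $\boldsymbol\Theta^{-1/2}\mathbf R\boldsymbol\Theta^{-1/2}$. Since the $1/\phi_j$ are the eigenvalues of $\mathbf R^{-1}\boldsymbol\Theta$, this is the spectrum of $\mathbf R^{-1/2}\mathbf A\mathbf R^{-1/2}$. The latter form also covers singular $\boldsymbol\Theta$.

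When discussing $\boldsymbol\pi$, we take each variable to be correlated with at least one other. The original statement presupposes this: if variable $i$ is uncorrelated with the rest, every minimum-rank solution has $\theta_i=1$, where $\boldsymbol\Pi$ is undefined. The last paragraph of the Appendix covers that case as well, under the natural convention.

For either spectrum, let $x_1(\boldsymbol\theta)\ge\dots\ge x_n(\boldsymbol\theta)$ be the *shares*, meaning the eigenvalues divided by their sum. On $\mathcal T$ they lie in $[0,1]$. We need three routine facts about them.

**Lemma 1.** *On some compact neighborhood $\mathcal U$ of $\mathcal T$:*

*(a) the shares are well-defined and Lipschitz;*

*(b) they have the same signs as the ordered eigenvalues of $\mathbf A(\boldsymbol\theta)$;*

*(c) there is a positive polynomial $b$ such that $b(\boldsymbol\theta)\prod_j\left(z-x_j(\boldsymbol\theta)\right)$ is a polynomial in $(\boldsymbol\theta,z)$.*

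### 4.2 A Preliminary Result on Rounding

Fix a sequence of positive numbers $t_k\to0$. Operations on sequences are termwise, and we usually suppress the index $k$. Write $u\approx v$ if

$$|u_k-v_k|\le t_k^{\alpha}\quad\text{for some fixed }\alpha>0\text{ and all large }k,$$

and call $u$ *negligible* if $u\approx0$. Vectors are compared coordinatewise. When we pass to a subsequence, we do so for all sequences at once, including $t$.

Sums, bounded multiples, and square roots of absolute values of negligible sequences are negligible. In particular, a polynomial whose coefficients are bounded sequences preserves the relation $\approx$ between bounded sequences.

Call a sequence $\mathbf y$ in $\mathbb R^n$ *rounded* if there is no real polynomial $q$ and no subsequence along which $q(\mathbf y)$ is negligible but never zero. Subsequences of a rounded sequence are rounded.

**Lemma 2.** *Every bounded sequence $\boldsymbol\theta$ in $\mathbb R^n$ has a subsequence along which $\boldsymbol\theta\approx\mathbf y$ for some rounded $\mathbf y$.*

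### 4.3 Maximizing Generalized Entropy Dispersion

For $0<c<1$, the generalized entropy dispersion of either spectrum is

$$D_c=\frac{1}{c(c-1)n}\sum_{j=1}^n\left[(nx_j)^c-1\right]=\frac{1-n^{c-1}F_c}{c(1-c)},\qquad\text{where}\quad F_c(\boldsymbol\theta)=\sum_{j=1}^n x_j(\boldsymbol\theta)^c .$$

Maximizing $D_c$ is therefore the same as minimizing $F_c$. An optimum exists because $F_c$ is continuous and $\mathcal T$ is compact.

**Theorem 3.** *For each of the spectra $\boldsymbol\pi$ and $\boldsymbol\delta$, there is a $c_0\in(0,1)$ such that, whenever $0<c\le c_0$, every maximizer of $D_c$ over $\mathcal T$ is a minimum-rank solution.*

## 5 Conclusion

Indirect rank-minimization is exact in the population for all small $c$. An extra eigenvalue share $t$ adds $t^c$ to $F_c$, whereas rounding it away costs at most $t^\alpha$, with $\alpha$ fixed as $c\to0$. Like the original statement, our result gives no numerical value for $c_0$, which is allowed to depend on $\mathbf R$.

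## Technical Appendix

### Eigenvalue shares (Section 4.1)

**Lemma 1.** *On a compact neighborhood $\mathcal U$ of $\mathcal T$, the shares (a) are Lipschitz, (b) have the signs of the eigenvalues of $\mathbf A$, and (c) make $b\prod_j(z-x_j)$ a polynomial for some positive polynomial $b$.*

*Proof.* The shares are the eigenvalues of $\mathbf M=\mathbf B^{-1/2}\mathbf A\mathbf B^{-1/2}$, where

$$\mathbf B=n(\mathbf I-\boldsymbol\Theta)\ \text{ for }\boldsymbol\pi,\qquad \mathbf B=\operatorname{tr}(\mathbf R^{-1}\mathbf A)\,\mathbf R\ \text{ for }\boldsymbol\delta .$$

Both choices of $\mathbf B$ are affine in $\boldsymbol\theta$ and positive definite on $\mathcal T$. For the first, each $i$ has some $j\ne i$ with $(1-\theta_i)(1-\theta_j)\ge R_{ij}^2>0$. For the second, $\mathbf A$ is PSD and nonzero, so the trace is positive.

Let $\mathcal U$ be a compact convex neighborhood of $\mathcal T$ on which $\mathbf B$ stays positive definite. There $\mathbf M$ is smooth and hence Lipschitz. The ordered eigenvalues of two symmetric matrices differ by at most the operator norm of their difference, which gives (a). Congruent symmetric matrices have eigenvalues of the same signs, which gives (b). These two facts are Weyl's inequality and Sylvester's law of inertia (Horn and Johnson 2013, chapter 4). Finally, $\det(\mathbf B)\prod_j(z-x_j)=\det(z\mathbf B-\mathbf A)$ gives (c). □

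### Rounding (Section 4.2)

**Lemma 2.** *Every bounded sequence $\boldsymbol\theta$ in $\mathbb R^n$ has a subsequence along which $\boldsymbol\theta\approx\mathbf y$ for some rounded $\mathbf y$.*

*Proof.* We use induction on $n$. The case $n=0$ holds because a negligible constant is zero. Suppose the first $n-1$ coordinates have been rounded to $(y_1,\dots,y_{n-1})$, and put $s=\theta_n$. For a real polynomial $p$ in $n$ variables, abbreviate $p(y_1,\dots,y_{n-1},z)$ to $p(z)$. This is a sequence of polynomials in $z$ with bounded coefficients. Call $p$ a *near-relation* on a subsequence if, along it, $p(s)\approx0$ and $p(z)$ is never the zero polynomial.

If no subsequence has a near-relation, take $y_n=s$. Otherwise choose, among all subsequences, a near-relation $p$ whose degree $d$ in the last variable is least, and pass to its subsequence. The induction hypothesis gives $d\ge1$. The coefficient $a$ of $z^d$ is eventually nonzero, since otherwise deleting that term would give a near-relation of lower degree on the indices where $a=0$. Discarding finitely many indices, we may assume that $a$ is never zero. The derivative $p'(z)$ is then never the zero polynomial.

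Put $h=|p(s)|^{1/2}\approx0$ and $J=[s-h,s+h]$. Eventually $|p'|>h$ throughout $J$. If not, along a subsequence there would be points $\xi\in J$ with $p'(s)\approx p'(\xi)\approx0$, making $p'$ a near-relation of degree $d-1$. So $p$ is eventually monotone on $J$ and changes by at least $h^2=|p(s)|$ on each half of $J$. It therefore has a root $y_n\in J$, and $y_n\approx s$.

It remains to check that $\mathbf y$ is rounded. Given a polynomial $q$, division by $p$ in the last variable, with denominators cleared, gives a polynomial identity $a^mq=gp+\rho$ in which $\rho$ has degree less than $d$. Hence

$$a^m q(y_n)=\rho(y_n)\approx\rho(s).$$

If $q(y_n)$ were negligible and never zero along a subsequence, then along it $\rho(s)\approx0$ and $\rho(y_n)\neq0$. Thus $\rho$ would be a near-relation, contrary to the choice of $d$. □

### Indirect rank-minimization (Section 4.3)

**Theorem 3.** *For either spectrum and all sufficiently small $c>0$, every maximizer of $D_c$ over $\mathcal T$ is a minimum-rank solution.*

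*Proof.* Suppose not. Then there are sequences $c\to0^+$ and $\boldsymbol\theta\in\mathcal T$ such that $\boldsymbol\theta$ minimizes $F_c$ and $t=x_{r+1}(\boldsymbol\theta)>0$. Since $F_c\le r$ at a minimum-rank solution,

$$(r+1)\,t^c\le F_c(\boldsymbol\theta)\le r,$$

so $t\le\left(r/(r+1)\right)^{1/c}\to0$. Use this $t$ to define $\approx$, and take a rounded $\mathbf y\approx\boldsymbol\theta$ from Lemma 2. Pass to a subsequence on which $\mathbf y\in\mathcal U$ and each of the $2n$ sequences $y_j$ and $x_j(\mathbf y)$ has constant sign (positive, zero or negative). By Lemma 1(a), $x_j(\mathbf y)\approx x_j(\boldsymbol\theta)$.

*None of these $2n$ sequences has a negligible subsequence unless it is zero.* For $y_j$, this follows from the definition of rounded. For a nonzero $x_j(\mathbf y)$, apply that definition to the lowest nonvanishing coefficient of $b(\mathbf y)\prod_i\left(z-x_i(\mathbf y)\right)$. By Lemma 1(c) and the constancy of the signs, this coefficient is a fixed polynomial in $\mathbf y$. It equals $\pm b(\mathbf y)$ times the product of the nonzero shares, so it is never zero and is a bounded multiple of $x_j(\mathbf y)$.

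Each of the $2n$ sequences differs negligibly from a non-negative one, so any that was negative would be negligible. Hence none is negative, and $\mathbf y\in\mathcal T$ by Lemma 1(b). Likewise, $x_{r+1}(\mathbf y)\approx t\approx0$ forces $x_{r+1}(\mathbf y)=0$. By the definition of $r$, exactly $r$ shares of $\mathbf y$ are positive.

Fix $j\le r$, and write $v=x_j(\boldsymbol\theta)$ and $w=x_j(\mathbf y)\in(0,1]$. Since $w$ has no negligible subsequence, eventually $w>|w-v|^{1/2}$. For $0<c<1$ the number $(v/w)^c$ lies between $1$ and $v/w$, so

$$|w^c-v^c|\le\left|1-(v/w)^c\right|\le\left|1-v/w\right|\le|w-v|^{1/2}\approx0 .$$

The optimality of $\boldsymbol\theta$ gives $F_c(\boldsymbol\theta)\le F_c(\mathbf y)$, and therefore

$$t^c\le\sum_{j=1}^r\left[x_j(\mathbf y)^c-x_j(\boldsymbol\theta)^c\right]\approx0 .$$

Thus $t^c\le t^\alpha$ eventually, for some fixed $\alpha>0$. This is impossible, because $0<t<1$ and $c\to0$. □

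### Uncorrelated variables (Section 4.1)

Suppose some variables are uncorrelated with all others, and extend $\boldsymbol\Pi$ by giving it a zero row and column wherever $\theta_i=1$. Let the remaining block have order $m$, and let $S$ be the sum of the $c$th powers of its eigenvalues. Concavity gives $0<S\le m$. If $\ell$ of the uncorrelated variables have $\theta_i<1$, then $F_c=(S+\ell)/(m+\ell)^c$. For $\ell>0$ this exceeds $S/m^c$, because $1+\ell/S\ge1+\ell/m>(1+\ell/m)^c$. So every optimizer has $\ell=0$, and Theorem 3 applied to the remaining block shows that it is a minimum-rank solution for all small $c$.
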